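# Streaming regression beyond kernels: the exact scope of self-normalized confidence bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study streaming regression, where each input may depend on all earlier observations. In a reproducing kernel Hilbert space (RKHS), a self-normalized inequality gives confidence bounds at all times, in terms of the information gain of the inputs actually visited. We determine which geometries admit such an inequality. For the function spaces modelled on a Banach space $\mathcal B$, the RKHS inequality holds with regularization divided by $\kappa^2$ in the information gain if and only if a one-sided decoupling constant of $\mathcal B$ is at most $\kappa$. Otherwise it fails by an amount linear in the sample size. When the constant is infinite, which can happen in uniformly convex and uniformly smooth spaces, pure noise can be interpolated although every realized design has negligible complexity. We then treat a non-reflexive family that decoupling cannot reach, containing Hölder balls and additive kernel models. There, arbitrarily many regularization parameters can be tuned online without a union bound, and the resulting radius is within an absolute constant of the fixed-design complexity, for every design. We apply these results to online prediction, sequential shattering and bandits.

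## 1 Introduction

Bayesian optimization, adaptive experiments and bandit algorithms all fit a function to data that they collected themselves. Their analysis rests on an inequality of Abbasi-Yadkori et al. (2011), which Durand, Maillard and Pineau (2017) develop for kernels with tuned regularization. It says that adaptive sampling is essentially free: the noise is controlled as if the visited inputs had been fixed in advance. This is why confidence envelopes can be computed from the observed design alone.

Many models are not Hilbertian, however. Unknown length scales lead to sparse combinations of kernels, inhomogeneous smoothness leads to Besov norms, and Hölder classes carry a supremum norm. In these spaces the usual Gaussian mixture and the determinant are unavailable. The conclusion itself can also be false: thresholds are simple on every fixed design, yet a binary search lets them fit any sequence of signs. Our goal is to identify what separates the two behaviors.

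We first define the information gain of an arbitrary norm. Theorem 2.1, the main result, gives a necessary and sufficient condition for the inequality, with the exact constant. Theorem 3.1 treats supremum norms by tuning many regularization parameters at once. Section 4 gives applications, Section 5 discusses earlier work, and Section 6 gives examples. Proofs are in the appendix.

## 2 Streaming regression in a Banach space with a predictable noise process

Let $\mathcal F$ be a separable real Banach space. Each input $x\in\mathcal X$ defines a functional $\phi(x)\in\mathcal F^*$, and we write $f(x)=\langle f,\phi(x)\rangle$, assumed measurable in $x$. The learner observes
$$y_t=f_\star(x_t)+\xi_t,$$
where $x_t$ is $\mathcal H_{t-1}$-measurable and $\xi_t$ is $\mathcal H_t$-measurable for some filtration $(\mathcal H_t)$. The noise is *Gaussian* if $\xi_t\mid\mathcal H_{t-1}\sim\mathcal N(0,\sigma^2)$. It is *sub-Gaussian* if $\mathbb E[e^{u\xi_t}\mid\mathcal H_{t-1}]\le e^{u^2\sigma^2/2}$ for all real $u$.

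Write $|\cdot|$ for the Euclidean norm and $f(\mathbf x)=(f(x_s))_{s\le t}$. For $\lambda>0$ and $y\in\mathbb R^t$, set
$$\|f\|_{\lambda,t}^2=|f(\mathbf x)|^2+\lambda\|f\|^2,\qquad Q_{\lambda,t}(y)=\inf_{f\in\mathcal F}\big\{|y-f(\mathbf x)|^2+\lambda\|f\|^2\big\}.$$
The *self-normalized process* is $S_t(\lambda)=\sup\{\langle\xi,f(\mathbf x)\rangle:\|f\|_{\lambda,t}\le1\}$. By homogeneity,
$$\tfrac12S_t(\lambda)^2=\sup_f\Big\{\langle\xi,f(\mathbf x)\rangle-\tfrac12\|f\|_{\lambda,t}^2\Big\}=\tfrac12\big(|\xi|^2-Q_{\lambda,t}(\xi)\big).\tag{1}$$

**Definition 2.1 (Information gain of a norm).**
$$\gamma_t(\lambda)=\ln\int_{\mathbb R^t}e^{-Q_{\lambda,t}(y)/2}\frac{dy}{(2\pi)^{t/2}}=\ln\frac{\operatorname{vol}\{Q_{\lambda,t}\le1\}}{\operatorname{vol}\{|y|\le1\}}.$$

The two expressions agree because $\sqrt{Q_{\lambda,t}}$ is a norm. In an RKHS with Gram matrix $\mathbf K_t$, we recover $\gamma_t(\lambda)=\frac12\ln\det(I+\mathbf K_t/\lambda)$.

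**Remark 2.1.** For a deterministic design and Gaussian noise, (1) gives $\mathbb E\exp(S_t^2/2\sigma^2-\gamma_t)=1$. So $\gamma_t$ is the exact fixed-design benchmark. It is nonnegative and nondecreasing in $t$, as one sees by integrating out $y_t$. It is also concave in $1/\lambda$ by Prékopa's theorem, because $Q$ is jointly convex in $(y,1/\lambda)$. Hence $\gamma_t(\lambda/c)\le c\gamma_t(\lambda)$ for $c\ge1$.

**Definition 2.2 (Decoupling constant).** Let $(g_j)$ and $(g_j')$ be independent standard Gaussian sequences. For a Banach space $\mathcal B$, let $\kappa(\mathcal B)\in[1,\infty]$ be the least $\kappa$ such that
$$\mathbb E\Big\|\sum_{j\le J}v_jg_j'\Big\|^2\le\kappa^2\,\mathbb E\Big\|\sum_{j\le J}v_jg_j\Big\|^2$$
for all $J$ and all measurable $v_j=v_j(g_1,\dots,g_{j-1})$ taking finitely many values in $\mathcal B$.

We say that $\mathcal F$ is *modelled on* $\mathcal B$ if it is isometric to a subspace of $L^2(\Omega;\mathcal B)$ for some probability space $\Omega$. This allows linear constraints and $\ell_2$-sums over several tasks. The spaces modelled on $\mathbb R$ are the Hilbert spaces, and $\kappa(\mathbb R)=1$. By Fubini's theorem, $\kappa(\mathcal F)\le\kappa(\mathcal B)$.

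**Theorem 2.1 (Exact scope of the self-normalized inequality).** *Let $\mathcal B$ be a Banach space.*

*(a) Suppose $\kappa(\mathcal B)\le\kappa<\infty$. For every $\mathcal F$ modelled on $\mathcal B$, every predictable design with Gaussian noise, every $\lambda>0$ and every bounded stopping time $\tau$,*
$$\mathbb E\exp\Big(\frac{S_\tau(\lambda)^2}{2\sigma^2}-\gamma_\tau(\lambda/\kappa^2)\Big)\le1.\tag{2}$$
*Consequently, with probability at least $1-\delta$, simultaneously for all $t$,*
$$S_t(\lambda)\le\sigma\sqrt{2\gamma_t(\lambda/\kappa^2)+2\ln(1/\delta)}.\tag{3}$$
*For sub-Gaussian noise, both statements hold with $2\sigma$ in place of $\sigma$.*

*(b) Suppose $a,b>0$ and $ab<\kappa(\mathcal B)^2$. There is $\eta>0$ with the following property. For arbitrarily large $n$, there are a finite-dimensional $\mathcal F$ modelled on $\mathcal B$ and a deterministic sampling rule such that, under $f_\star=0$ and standard Gaussian noise,*
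$$\tfrac12\,\mathbb ES_n(1)^2\ \ge\ a\max\gamma_n(1/b)+\eta n.$$
*The maximum is over all designs that the rule can produce. The same holds when the noise consists of independent uniform signs.*

*(c) Suppose $0<L<\kappa(\mathcal B)$. For arbitrarily large $n$, there are a finite-dimensional $\mathcal F$ modelled on $\mathcal B$ and inputs $x_t=x_t(\varepsilon_1,\dots,\varepsilon_{t-1})$ such that, for every $\varepsilon\in\{\pm1\}^n$,*

- *some $f$ of norm one satisfies $f(x_t)=\varepsilon_t$ for all $t\le n$;*
- $\mathbb E_g\sup_{\|f\|\le1}\sum_{t\le n}g_tf(x_t)\le n/L$.

**Remark 2.2.** Take $a=1$ in (b) and apply Jensen's inequality. The best constant in (2), over the spaces modelled on $\mathcal B$, is exactly $\kappa(\mathcal B)$. Below this value, no additive correction of order $o(n)$ restores the bound. For $\mathcal B=\mathbb R$ and Gaussian noise, (3) is the classical inequality with the same constants.

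**Remark 2.3.** When $\kappa(\mathcal B)=\infty$, part (c) holds with $L$ arbitrarily large. Least squares over the unit ball then interpolates pure sign noise, with squared error $n$. On the same inputs with fresh Gaussian noise, its expected squared error is at most $2n/L$.

**Remark 2.4.** A space is UMD if changing the signs of martingale differences is a uniformly bounded operation in $L^2$. Theorem 2.1 implies that $\mathcal B$ is UMD if and only if (2) holds, for some $\kappa$, on the spaces modelled on $\mathcal B$ and on those modelled on $\mathcal B^*$ (see the end of Appendix A). Some uniformly convex and uniformly smooth spaces are not UMD (Bourgain, 1983). These two properties therefore do not suffice for (2).

The usual envelope follows from (3). Put $s_t(x)=\sup\{f(x):\|f\|_{\lambda,t}\le1\}$. In an RKHS, $s_t(x)^2$ is the regularized posterior variance $k_{\lambda,t}(x,x)/\lambda$.

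**Corollary 2.1 (Streaming least squares).** *Assume Gaussian noise, $\kappa(\mathcal F)\le\kappa$ and $\|f_\star\|\le C$. Let $\hat f_t$ be a least-squares fit over the ball of radius $C$. With probability at least $1-\delta$, for all $x$ and $t$,*
$$|\hat f_t(x)-f_\star(x)|\le2\beta_ts_t(x),\qquad\beta_t=\sqrt\lambda\,C+\sigma\sqrt{2\gamma_t(\lambda/\kappa^2)+2\ln(1/\delta)}.$$

Indeed, $h=\hat f_t-f_\star$ satisfies $|h(\mathbf x)|^2\le2\langle\xi,h(\mathbf x)\rangle$. Hence $\|h\|_{\lambda,t}^2\le2S_t\|h\|_{\lambda,t}+4\lambda C^2$, which gives $\|h\|_{\lambda,t}\le2S_t+2\sqrt\lambda C$.

**Remark 2.5.** The variance need not be known. By (1), $|\xi|^2\le|y-\hat f_t(\mathbf x)|^2+4\lambda C^2+S_t^2$. Combine this with (3) and the bound $\mathbb P(\chi_t^2\le t-2\sqrt{tu})\le e^{-u}$. With probability at least $1-2\delta$, the envelope holds and, for all $t$,
$$\sigma^2\le\frac{|y-\hat f_t(\mathbf x)|^2+4\lambda C^2}{\big(t-2\sqrt{t\ln(t(t+1)/\delta)}-2\gamma_t(\lambda/\kappa^2)-2\ln(1/\delta)\big)_+}.$$

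## 3 Online tuning of many regularization parameters

Theorem 2.1 treats a space together with its subspaces. Since every separable space embeds in $\ell_\infty$, it gives no dimension-free bound for supremum norms. We now obtain one by tuning the regularization.

Let $k_1,\dots,k_N$ be arbitrary kernels with Gram matrices $\mathbf K_{i,t}$, let $C_1,\dots,C_N>0$, and define
$$\mathcal A=\Big\{\sum_{i\le N}f_i:\ \|f_i\|_{k_i}\le C_i\text{ for all }i\Big\}.$$
Give each component its own parameter. For $\boldsymbol\lambda\in[0,\infty)^N$, let
$$\mathbf K_t(\boldsymbol\lambda)=\sum_i\frac{\mathbf K_{i,t}}{\lambda_i},\qquad\Gamma_t(\boldsymbol\lambda)=\frac12\ln\det\big(I+\mathbf K_t(\boldsymbol\lambda)\big)+\frac1{2\sigma^2}\sum_i\lambda_iC_i^2.$$
Here $0/0=0$, and $\Gamma_t=\infty$ if a nonzero matrix is divided by zero. Let $\boldsymbol\lambda_t$ minimize $\Gamma_t$, and write $\Gamma_t^\star$ for the minimum. Put $P_t=(I+\mathbf K_t(\boldsymbol\lambda_t))^{-1}$ and $\bar S_t^2=\xi^\top(I-P_t)\xi$. Thus $\bar S_t$ is the self-normalized process of the tuned kernel.

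The fixed-design benchmark for the set $\mathcal A$ is
$$\omega_t=\ln\int_{\mathbb R^t}\sup_{f\in\mathcal A}e^{-|y-f(\mathbf x)|^2/2\sigma^2}\frac{dy}{(2\pi\sigma^2)^{t/2}}.$$
It is the minimax regret under Gaussian logarithmic loss when the inputs are known in advance (Shtarkov, 1987; Mourtada, 2023).

**Theorem 3.1 (Tuning without a union bound).** *Assume sub-Gaussian noise.*

*(a) The minimizer $\boldsymbol\lambda_t$ is unique, predictable, and nondecreasing in $t$ in every coordinate. The process $M_t=\exp(\bar S_t^2/2\sigma^2-\Gamma_t^\star)$ is a supermartingale with $M_0=1$.*

*(b) For every design, $\omega_t\le\Gamma_t^\star\le4\omega_t$.*

*(c) Suppose $f_\star\in\mathcal A$. With probability at least $1-\delta$, for all $t$, the tuned ridge fit $(I-P_t)y$ satisfies*
$$|(I-P_t)y-f_\star(\mathbf x)|^2\le8\sigma^2\big(\Gamma_t^\star+\ln(1/\delta)\big).$$

**Remark 3.1.** No constant depends on $N$, although $\boldsymbol\lambda_t$ is computed from a design that may encode all the past noise. The computation is a convex program in $(\ln\lambda_i)$. Unlike Theorem 2.2 of Durand et al. (2017), the result needs no deterministic lower bound on the regularization.

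**Corollary 3.1 (Supremum norms).** *Equip the direct sum of the $N$ RKHSs with the norm $\max_i\|f_i\|_{k_i}/C_i$. For sub-Gaussian noise, every $\lambda>0$ and every bounded stopping time $\tau$,*
$$\mathbb E\exp\big(S_\tau(\lambda)^2/2\sigma^2-8\gamma_\tau(\lambda/16)\big)\le6.$$

By monotone convergence, the bound passes to countable $c_0$-sums, which are not UMD. So the passage to all spaces modelled on $\mathcal B$ is essential in Theorem 2.1(b).

## 4 Application to online prediction and bandits

**Prediction of arbitrary sequences.** A forecaster sees $x_t$, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. There is no stochastic assumption.

**Theorem 4.1 (Regret in terms of the realized inputs).**

*(a) If $\kappa(\mathcal F)\le\kappa$, then for each $\lambda>0$ some forecaster guarantees, for all sequences and all $T$,*
$$\sum_{t\le T}(y_t-\hat y_t)^2\le\inf_f\big\{|y-f(\mathbf x)|^2+\lambda\|f\|^2\big\}+4\pi\gamma_T(\lambda/\kappa^2).$$

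*(b) On the spaces of Theorem 2.1(b), with $\lambda=1$ and $T=n$, no forecaster guarantees this bound with last term $2a\gamma_n(1/b)+\eta n$.*

*(c) In Section 3, take $\sigma=1$. The forecaster $\hat y_t=-\sum_{s<t}(P_t)_{ts}y_s$ has square-loss regret at most $4\Gamma_T^\star\le16\omega_T$ against $\mathcal A$.*

**Sequential shattering.** A class *$\alpha$-shatters* a binary tree of inputs $x_t(\varepsilon_{<t})$ if there are levels $\mu_t(\varepsilon_{<t})$ such that, for each $\varepsilon$, some $f_\varepsilon$ in the class satisfies $\varepsilon_t(f_\varepsilon(x_t)-\mu_t)\ge\alpha/2$ for all $t$. The largest depth of such a tree, $\operatorname{sfat}_\alpha$, governs online learning (Rakhlin et al., 2015). In general it cannot be bounded by the ordinary fat-shattering dimension $\operatorname{fat}_\alpha$.

**Theorem 4.2 (Sequential dimension is bounded by ordinary entropy).** *Suppose $\kappa(\mathcal F)\le\kappa$ and the unit ball $\alpha$-shatters a tree of depth $n$. On some branch, the covering number of the ball at radius $\alpha/(40\kappa)$ in the empirical $L^2$ norm is at least $e^{n/4}$. If the functions in the ball are bounded by one, then for absolute constants $c_1,c_2>0$ and $0<\alpha\le2$,*
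$$\operatorname{sfat}_\alpha\le c_1\operatorname{fat}_{c_2\alpha/\kappa}\,\ln(80\kappa/\alpha).$$

Conversely, Theorem 2.1(c) and Sudakov's inequality give shattered trees whose branches all have entropy $O(n/(Lr)^2)$ at radius $r$. So the first assertion, with unspecified constants, also characterizes $\kappa(\mathcal B)<\infty$.

**UCB.** The regret analysis needs one more ingredient. Say that $\mathcal F$ has *type 2 with constant $\nu$* if $\mathbb E\|\sum_jg_jh_j\|^2\le\nu^2\sum_j\|h_j\|^2$ for all deterministic $h_j\in\mathcal F$. This holds in $L^p$ for $2\le p<\infty$.

**Lemma 4.1 (From widths to information gain).** *Under this assumption, for every design,*
$$\tfrac12\sum_{t\le T}\ln\big(1+s_{t-1}(x_t)^2\big)\le\gamma_T(\lambda/\nu^2).$$

**Theorem 4.3 (UCB in a Banach space).** *In the setting of Corollary 2.1, assume type 2, finitely many arms, and $\|\phi(x)\|\le1$. Play $x_t\in\arg\max_x\{\hat f_{t-1}(x)+2\beta_{t-1}s_{t-1}(x)\}$. With probability at least $1-\delta$, for all $T$,*
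$$\sum_{t\le T}\big(\max f_\star-f_\star(x_t)\big)\le4\beta_T\sqrt{\frac{2T\gamma_T(\lambda/\nu^2)}{\lambda\ln(1+1/\lambda)}}.$$

## 5 Discussion and related works

**Concentration results.** The Hilbert inequality comes from the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Kernel versions appear in Abbasi-Yadkori (2012), Chowdhury and Gopalan (2017) and Durand et al. (2017). Later work studies adaptation to the noise (Jun and Kim, 2024) and scale invariance (Chen et al., 2026), still in Hilbert geometry. The inequalities of Pinelis (1994) cover smooth Banach spaces, but are not normalized by the geometry of the design.

The quantity $\omega_t$ is the logarithm of the Wills functional, analyzed for fixed designs by Mourtada (2023), and $\gamma_t$ is its penalized version. Block et al. (2024) use this functional for smoothed adversaries. We place no smoothness condition on the design.

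**Decoupling and online learning.** The closest work is Foster et al. (2017). They bound online regret by the empirical Rademacher complexity in UMD spaces, and show that such bounds require a decoupling inequality in the feature space. Their bounds are not localized, so they do not give fast rates. They ask for a counterpart for the square loss. Theorem 4.1 gives one with a converse, and Theorem 2.1 identifies the exact constant as a decoupling constant of the parameter space.

One-sided decoupling goes back to Garling (1986, 1990); see also Cox and Geiss (2021). The construction in Appendix B is in the spirit of the tree space of James (1974). The proof of Theorem 4.1(a) follows the offset and relaxation method of Rakhlin and Sridharan (2014). Bullins et al. (2026) compute sequential fat-shattering dimensions for pairs of $\ell_p$ and $\ell_q$ balls, whereas Theorem 4.2 allows any set of inputs.

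**Adaptive regularization.** For linear losses, AdaGrad competes with the best diagonal regularizer in hindsight (Duchi et al., 2011; McMahan and Streeter, 2010). That problem separates across coordinates, while the determinant in $\Gamma_t$ couples them. We handle the coupling with the lattice argument of Topkis (1978). The forecaster in Theorem 4.1(c) is that of Vovk (2001) and Azoury and Warmuth (2001), run with our parameters. Its analysis with increasing regularizers follows Orabona et al. (2015). The truncation in the proof of Theorem 3.1(b) is borrowed from proofs of Grothendieck's inequality.

## 6 Illustrative examples

**Sobolev, Besov and Schatten norms.** The constant $\kappa$ is at most the UMD constant. In particular $\kappa(L^p)=O(\max\{p,1/(p-1)\})$, also for Hilbert-valued functions (Hytönen et al., 2016, Chapter 4). Theorem 2.1(a) thus covers these three families whenever their integrability indices lie in $(1,\infty)$.

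**Unknown length scales.** Take $N\ge3$ candidate kernels and the norm $\sum_i\|f_i\|_{k_i}$. It is within a factor $e$ of the $\ell_p$-sum with $p=1+1/\ln N$, so $\kappa=O(\ln N)$.

This order is necessary. Take the rank-one kernels of the $N$ sign thresholds on $\{1,\dots,N\}$. The unit ball $2$-shatters a tree of depth $\lfloor\log_2N\rfloor$. Its functions have bounded variation, so its empirical entropy at radius $r$ is $O(1/r)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The proof of Theorem 4.2 uses only (2), so any constant valid in (2) is $\Omega(\ln N)$.

**Hölder functions on a thin design.** Let $\sigma=1$ and consider expansions $\sum_{j,k}\theta_{jk}\psi_{jk}$ with $|\theta_{jk}|\le2^{-js}$, truncated at any level. The $\psi_{jk}$ are compactly supported wavelets with supremum norm at most one, and each defines a rank-one kernel. Subadditivity of the log-determinant gives
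$$\Gamma_t^\star\lesssim\sum_{j,k}\ln\big(1+2^{-js}|\psi_{jk}(\mathbf x)|\big).$$
Suppose the visited inputs meet $O(2^{jd})$ supports at each level $j$, for some $0<d<2s$. By concavity and bounded overlap,
$$\Gamma_t^\star\lesssim\sum_j2^{jd}\ln\big(1+2^{-j(s+d/2)}\sqrt t\big)\lesssim t^{d/(2s+d)}.$$
The tuned estimator attains this rate with no logarithmic factor and no knowledge of $d$, even when the region visited is itself chosen adaptively.

## 7 Conclusion

For the spaces modelled on a given Banach space, one decoupling constant decides whether adaptive designs can be analyzed as fixed ones. It is the best constant in the self-normalized inequality, and below it the failure is linear in the sample size. Supremum norms satisfy the inequality for a different reason: their optimal regularization only increases over time.

Two questions remain open. We have no exact criterion for a single space considered without its subspaces. Also, the forecaster of Theorem 4.1(a), unlike that of part (c), comes with no efficient implementation.

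## Appendix A. Transfer to a frozen design

Let $W$ be a Brownian motion on $[0,n]$ with its usual filtration $(\mathcal G_r)$, let $W'$ be an independent copy, and put $\Delta W_s=W_s-W_{s-1}$. A *control* is a progressive process $u$ with $\mathbb E\int u^2<\infty$. Write $y^u_s=\Delta W_s+\int_{s-1}^su_r\,dr$. The formula of Boué and Dupuis (1998) states that, for bounded measurable $H$,
$$\ln\mathbb Ee^{H(\Delta W)}=\sup_u\mathbb E\Big[H(y^u)-\tfrac12\int_0^nu_r^2\,dr\Big].\tag{4}$$
By monotone convergence, it extends to $H$ bounded below.

In the next two lemmas, $\mathcal F$ is finite-dimensional and $\kappa(\mathcal F)\le\kappa$. We consider a square-integrable, $\mathcal G_n$-measurable $\theta\in\mathcal F$, with martingale representation $\theta=\theta_0+\int_0^nv_r\,dW_r$.

**Lemma A.1.** $\ \mathbb E\|\int_0^nv\,dW'\|^2\le\kappa^2\,\mathbb E\|\theta\|^2$.

*Proof.* Suppose first that $\theta_0=0$. For finitely-valued step integrands that depend on earlier increments along a finite grid, this is Definition 2.2. Such integrands are dense, and both sides are continuous in $L^2$.

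In general, extend time to $[-1,0]$ and write $\epsilon=\operatorname{sign}(W_0-W_{-1})=\int_{-1}^0h\,dW$. Then $\epsilon\theta=\int_{-1}^0h\theta_0\,dW+\int_0^n\epsilon v\,dW$, so
$$\mathbb E\Big\|\theta_0\int_{-1}^0h\,dW'+\epsilon\int_0^nv\,dW'\Big\|^2\le\kappa^2\,\mathbb E\|\theta\|^2.$$
Given $W$, the first term is centered and independent of the second. Jensen's inequality removes it. ∎

**Lemma A.2 (Transfer).** *Let $\phi_s\in\mathcal F^*$ be bounded and $\mathcal G_{s-1}$-measurable, and let $\gamma_n$ be the information gain of these features. For every control $u$,*
$$\mathbb E\Big[\sum_s\langle\theta,\phi_s\rangle\Delta W_s-\frac12\int_0^n\big(\langle\theta,\phi_{\lceil r\rceil}\rangle-u_r\big)^2dr-\frac\lambda2\|\theta\|^2\Big]\le\mathbb E\gamma_n(\lambda/\kappa^2).$$

*Proof.* Let $D(\theta,u,W)$ denote the first two terms in the bracket, and write $\theta(\mathbf x)=(\langle\theta,\phi_s\rangle)_s$. Expanding the square gives
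$$D(\theta,u,W)=\langle y^u,\theta(\mathbf x)\rangle-\tfrac12|\theta(\mathbf x)|^2-\tfrac12\int u^2.\tag{5}$$
The Itô isometry gives $\mathbb E[\langle\theta,\phi_s\rangle\Delta W_s]=\mathbb E\int_{s-1}^s\langle v_r,\phi_s\rangle\,dr$. Since $u_r$ and $\phi_{\lceil r\rceil}$ are $\mathcal G_r$-measurable, comparison with the conditional variance gives
$$\mathbb E\big(\langle\theta,\phi_{\lceil r\rceil}\rangle-u_r\big)^2\ge\mathbb E\int_r^n\langle v_q,\phi_{\lceil r\rceil}\rangle^2dq,$$
with equality when $u_r$ is the conditional mean. Hence $\mathbb ED\le\mathbb E\Psi$, where
$$\Psi=\int_0^n\langle v_r,\phi_{\lceil r\rceil}\rangle\,dr-\frac12\int_0^n\!\!\int_r^n\langle v_q,\phi_{\lceil r\rceil}\rangle^2dq\,dr.$$

Now freeze $W$, so that $v$ and $\phi$ are deterministic, and let $\mathbb E'$ denote integration over $W'$. Set
$$\theta'=\int_0^nv\,dW',\qquad u_r'=\Big\langle\int_0^rv\,dW',\ \phi_{\lceil r\rceil}\Big\rangle.$$
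This is the equality case above, so $\Psi=\mathbb E'D(\theta',u',W')$.

Let $\lambda'=\lambda/\kappa^2$, and let $H(y)=\frac12(|y|^2-Q_{\lambda',n}(y))$ for the frozen design. By (5), (1) and (4),
$$\Psi-\frac{\lambda'}2\mathbb E'\|\theta'\|^2\le\mathbb E'\Big[H(y^{u'})-\tfrac12\int u'^2\Big]\le\gamma_n(\lambda').$$
Average over $W$. Lemma A.1 gives $\lambda'\mathbb E\|\theta'\|^2\le\lambda\mathbb E\|\theta\|^2$, which concludes the proof. ∎

**Proof of Theorem 2.1(a).** Scale so that $\sigma=1$, and write $\phi_t=\phi(x_t)$. We make four reductions.

1. Replace $\phi_t$ by $\phi_t\mathbf 1\{t\le\tau\}$. Zero features change neither $S$ nor $\gamma$, so we may take $\tau=n$.
2. Exhaust $\mathcal F$ by increasing finite-dimensional subspaces with dense union. Their statistics increase to $S_n$, and their information gains are at most $\gamma_n$. So we may take $\mathcal F$ finite-dimensional.
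3. Replace $\phi_t$ by $\phi_t\mathbf 1\{\|\phi_t\|\le R\}$ and use Fatou's lemma as $R\to\infty$. So we may take the features bounded.
4. Each $\xi_t$ is independent of $(\phi_{\le t},\xi_{<t})$. The joint law can thus be realized with $\phi_t=\Phi_t(\xi_{<t},U)$, where $U$ is independent of $\xi$. We condition on $U$.

Now $H(\xi)=\frac12S_n(\lambda)^2-\gamma_n(\lambda/\kappa^2)$ is a measurable function of $\xi$, bounded below. Given a control $u$, take $\phi_s=\Phi_s(y^u_{<s})$, which is $\mathcal G_{s-1}$-measurable. Let $\theta$ be a measurable minimizer in $Q_{\lambda,n}(y^u)$. It is square-integrable because $\lambda\|\theta\|^2\le|y^u|^2$. By (1), (5) and Lemma A.2,
$$\mathbb E\Big[H(y^u)-\tfrac12\int u^2\Big]\le0.$$
Then (4) gives (2). For (3), stop at the first violation or at time $n$, apply Markov's inequality, and let $n\to\infty$.

*Sub-Gaussian noise.* Let $\xi$ be $1$-sub-Gaussian and $a\ge0$. The bound $z_+\le e^{\rho z-1}/\rho$ with $\rho=1+a$ gives $\mathbb E(\pm\xi-a)_+\le e^{-1/2-a^2/2}$. By Jensen's inequality,
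$$\mathbb E(2g-a)_+=\sqrt{2/\pi}\,e^{-a^2/8}\int_0^\infty ze^{-z^2/2}e^{-az/2}dz\ge\sqrt{2/\pi}\,e^{-a^2/8-a\sqrt{\pi/8}}.$$
This is the larger bound, because $a\sqrt{\pi/8}-3a^2/8\le\pi/12<\frac12\ln(2e/\pi)$. Since $\xi$ is centered, it is dominated by $\mathcal N(0,4)$ in the convex order.

After reductions 1 and 2, apply this to the law of $\xi_t$ given $(\phi_{\le t},\xi_{<t})$. Strassen's theorem, in its measurable form (Leskelä and Vihola, 2017), lets us draw variables $\zeta_t$ using fresh randomness. Each $\zeta_t$ is $\mathcal N(0,4)$ given $(\phi_{\le t},\xi_{<t},\zeta_{<t})$, and $\mathbb E[\zeta\mid\phi,\xi]=\xi$. Apply the Gaussian result to $\zeta$. Jensen's inequality transfers it to $\xi$, since $\exp(S_n^2/8)$ is convex in the noise. ∎

**Proof of Remark 2.4.** The terms $v_j(g_j+g_j')/2$ and $v_j(g_j-g_j')/2$, taken alternately, are martingale differences. Their sum is $\sum v_jg_j$ and their alternating sum is $\sum v_jg_j'$. So $\kappa$ is at most the UMD constant, and the UMD property passes to duals.

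Conversely, let $\varphi$ be an elementary $\mathcal B$-valued integrand. For a finitely-valued $\theta=\theta_0+\int v\,dW$ in $\mathcal B^*$,
$$\mathbb E\Big\langle\theta,\int\varphi\,dW\Big\rangle=\mathbb E\Big\langle\int v\,dW',\int\varphi\,dW'\Big\rangle.$$
Lemma A.1 then gives $\|\int\varphi\,dW\|_{L^2}\le\kappa(\mathcal B^*)\|\int\varphi\,dW'\|_{L^2}$. If $\kappa(\mathcal B)$ and $\kappa(\mathcal B^*)$ are both finite, the two integrals have equivalent norms. This equivalence characterizes UMD spaces (Garling, 1986). ∎

## Appendix B. Necessity of decoupling

We turn a martingale that decouples badly into a regression problem. Fix $0<L<\kappa(\mathcal B)$.

**Weights.** Choose $v_1,\dots,v_J$ as in Definition 2.2, with $\mathbb E\|\sum v_jg_j\|^2=1$, such that the seminorm
$$\rho(r)=\Big(\mathbb E\Big\|\sum_jr_jv_jg_j'\Big\|^2\Big)^{1/2}$$
satisfies $\rho(1,\dots,1)>L$. After a small perturbation, we may assume $\rho(e_j)>0$ for all $j$.

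The seminorm is invariant under sign changes. By the Hahn–Banach theorem, there is $p\ge0$ with $\sum p_j=\rho(1,\dots,1)$ and $\sum p_j|r_j|\le\rho(r)$ for all $r$. The strictly positive vector $(\rho(e_j)/J)_j$ satisfies the same inequality. Mixing the two vectors and rounding, we obtain positive rationals $\pi_j$ of sum one such that
$$L\sum_j\pi_j|r_j|\le\rho(r)\quad\text{for all }r.\tag{6}$$
Let $n\to\infty$ along integers for which every $m_j=\pi_jn$ is an integer.

**The space.** Let $\mathcal Z_j$ be a finite subset of the unit sphere of $\mathbb R^{m_j}$. Take it to contain the normalized sign vectors, and to be fine enough that $\mathbb E\max_{z\in\mathcal Z_j}\langle z,g\rangle\ge\sqrt{m_j}-1$. A *branch* is a sequence $z=(z_1,\dots,z_J)\in\prod_j\mathcal Z_j$. Its *nodes* are the prefixes $u_j=(z_1,\dots,z_{j-1})$ for $1\le j\le J$.

Attach an independent standard Gaussian vector $G_u\in\mathbb R^{m_j}$ to each node $u$ of level $j$, on a probability space $\Omega$. Along any branch, the variables $g_j^z=\langle z_j,G_{u_j}\rangle$ are independent standard Gaussians. Put $V_{u_j}=v_j(g_1^z,\dots,g_{j-1}^z)$, which depends on the branch only through $u_j$. Define
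$$\mathcal F=\Big\{f=\sum_uV_u\langle c_u,G_u\rangle\Big\}\subset L^2(\Omega;\mathcal B),\qquad f(u,i)=\sqrt{m_j}\,c_{u,i},$$
where $u$ has level $j$, $c_u\in\mathbb R^{m_j}$ and $i\le m_j$. The design of a branch lists the inputs $(u_j,1),\dots,(u_j,m_j)$ for $j=1,\dots,J$. On this design, $f(\mathbf x)$ has blocks $h_j=\sqrt{m_j}\,c_{u_j}$.

**Restriction to a branch.** Conditional expectation given $G_{u_1},\dots,G_{u_j}$ removes the term of every other node $u$, because $G_u$ is centered and independent of $V_u$ and of the conditioning variables. So every partial sum along the branch has norm at most $\|f\|$. Taking differences gives $\rho(e_j)|c_{u_j}|\le2\|f\|$. In particular the evaluations are well defined, and by (6),
$$|f(\mathbf x)|^2\le An\|f\|^2,\qquad A=4L^{-2}\sum_j\pi_j^{-1}.\tag{7}$$

Write $c_{u_j}=\alpha_jz_j+c_j^\perp$ with $c_j^\perp$ orthogonal to $z_j$. The sum along the branch has the law of
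$$\sum_j\alpha_jv_jg_j+\sum_j|c_j^\perp|\,v_jg_j'.$$
Changing the sign of $g'$ preserves this law. So the second sum has $L^2$ norm at most $\|f\|$, that is, $\rho\big((|c_j^\perp|)_j\big)\le\|f\|$. By (6),
$$\sum_j\sqrt{m_j}\,|h_j^\perp|\le n\|f\|/L.\tag{8}$$
The unit ball is therefore small on this design, except in the $J$ directions $z_j$.

In those directions it contains the function $f^z=\sum_jV_{u_j}\langle z_j,G_{u_j}\rangle$. This function has norm one and blocks $h_j=\sqrt{m_j}z_j$.

**Proof of Theorem 2.1(c).** Split $\varepsilon$ into blocks $\varepsilon^{(j)}$ and set $z_j=\varepsilon^{(j)}/\sqrt{m_j}$. The inputs of each block depend only on earlier blocks, and $f^z(\mathbf x)=\varepsilon$. By (7) and (8),
$$\mathbb E\sup_{\|f\|\le1}\langle g,f(\mathbf x)\rangle\le\frac nL\,\mathbb E\max_j\frac{|g^{(j)}|}{\sqrt{m_j}}+\sqrt{AnJ}=\frac nL+o(n).$$
Starting from a slightly larger $L$ absorbs the error term. ∎

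**Proof of Theorem 2.1(b).** Choose $L$ with $L^2>ab$. After block $j$, the sampling rule selects the $z_j\in\mathcal Z_j$ that maximizes $\langle z_j,y^{(j)}\rangle$. For either noise, $\mathbb E\langle\xi,f^z(\mathbf x)\rangle\ge n-o(n)$, while $|f^z(\mathbf x)|^2=n$. So for fixed $\ell>0$,
$$\mathbb ES_n(\ell n)^2\ge\frac n{1+\ell}-o(n).\tag{9}$$

Next we bound $\gamma_n(\mu n)$ on any branch, for a constant $\mu$ large enough that $D=L^2(\mu-1)>1/\pi_{\min}$. In (1), split the penalty coefficient as $(\mu-1)n+n$. Apply (8) to the orthogonal components and (7) to the components along the $z_j$. This gives
$$|y|^2-Q_{\mu n,n}(y)\le\max_j\frac{|y^{(j)\perp}|^2}{D\pi_j}+\frac A{1+A}\sum_j\langle y^{(j)},z_j\rangle^2.$$
For standard Gaussian $y$, the two terms are independent. Moreover,
$$\Big(1-\frac1{D\pi_j}\Big)^{-m_j/2}\le\exp\Big(\frac n{2(D-1/\pi_j)}\Big).$$
The chi-square moment generating function therefore yields
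$$\gamma_n(\mu n)\le\frac n{2\big(L^2(\mu-1)-1/\pi_{\min}\big)}+\ln J+\frac J2\ln(1+A).\tag{10}$$

Take $\mu=\ell/b$. Since $L^2>ab$, a large enough $\ell$ satisfies
$$\frac1{1+\ell}>\frac a{L^2(\ell/b-1)-1/\pi_{\min}}.$$
Then (9) and (10) give a gap linear in $n$. Dividing all features by $\sqrt{\ell n}$ turns the parameters $\ell n$ and $\ell n/b$ into $1$ and $1/b$. ∎

## Appendix C. Tuned regularization

Scale so that $\sigma=1$. Call a component *active* at time $t$ if $\mathbf K_{i,t}\ne0$.

**Proof of Theorem 3.1(a).** At a minimizer, inactive coordinates equal zero. By the Cauchy–Binet formula, the determinant is a polynomial in the active $1/\lambda_i$ with nonnegative coefficients. Hence $\Gamma_t$ is strictly convex and coercive in the active $\ln\lambda_i$. The minimizer is thus unique. It is a measurable function of $x_1,\dots,x_t$, so it is predictable.

We use two properties. First, with $P=(I+\sum_ia_i\mathbf K_{i,t})^{-1}$,
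$$\partial_{a_i}\partial_{a_j}\ln\det P^{-1}=-\operatorname{tr}(P\mathbf K_{i,t}P\mathbf K_{j,t})\le0.\tag{11}$$
So $\Gamma_t$ is submodular in $\boldsymbol\lambda$. Second,
$$\Gamma_t(\boldsymbol\lambda)-\Gamma_{t-1}(\boldsymbol\lambda)=-\tfrac12\ln\big[(I+\mathbf K_t(\boldsymbol\lambda))^{-1}\big]_{tt}\tag{12}$$
is nonincreasing in $\boldsymbol\lambda$. With $w=\boldsymbol\lambda_{t-1}$ and $w'=\boldsymbol\lambda_t$, these properties give
$$\Gamma_t(w\vee w')-\Gamma_t(w')\le\Gamma_{t-1}(w\vee w')-\Gamma_{t-1}(w')\le\Gamma_{t-1}(w)-\Gamma_{t-1}(w\wedge w')\le0.$$
By uniqueness, $w'=w\vee w'$, which is the claimed monotonicity.

Put $Z_t(\boldsymbol\lambda)=\frac12\xi^\top\big(I-(I+\mathbf K_t(\boldsymbol\lambda))^{-1}\big)\xi$. This is nonincreasing in $\boldsymbol\lambda$, and
$$e^{Z_t(\boldsymbol\lambda)-\Gamma_t(\boldsymbol\lambda)}=e^{-\sum_i\lambda_iC_i^2/2}\int e^{\langle h,\xi\rangle-|h|^2/2}\,\mathcal N(0,\mathbf K_t(\boldsymbol\lambda))(dh).$$
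Given $\mathcal H_{t-1}$, the mixing law at $\boldsymbol\lambda_t$ is fixed. Integrating out $\xi_t$ by sub-Gaussianity gives
$$\mathbb E[M_t\mid\mathcal H_{t-1}]\le e^{Z_{t-1}(\boldsymbol\lambda_t)-\Gamma_{t-1}(\boldsymbol\lambda_t)}\le M_{t-1}.$$
The last step uses $\boldsymbol\lambda_t\ge\boldsymbol\lambda_{t-1}$ for $Z_{t-1}$, and the optimality of $\boldsymbol\lambda_{t-1}$ for $\Gamma_{t-1}$. ∎

**Proof of Theorem 3.1(b).** Drop the index $t$ on matrices and parameters, and discard inactive components. The variational form of ridge regression gives, for every $f\in\mathcal A$,
$$y^\top Py\le|y-f(\mathbf x)|^2+\sum_i\lambda_iC_i^2.\tag{13}$$
Integration gives $\omega_t\le\Gamma_t^\star$.

For the converse, let $T_i$ be the evaluation operator of the $i$-th RKHS, so that $\mathbf K_i=T_iT_i^*$. The first-order conditions read $\operatorname{tr}(P\mathbf K_i)=\lambda_i^2C_i^2$. Set
$$\Delta=\ln\det P^{-1},\qquad d=\sum_i\lambda_iC_i^2=t-\operatorname{tr}P,$$
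so that $\Gamma_t^\star=(\Delta+d)/2$.

Draw $r\sim\mathcal N(0,P)$. Let $\theta_i(r)$ be the projection of $T_i^*r/\lambda_i$ onto the ball of radius $2C_i$, and let $U$ be the set of indices for which $\|T_i^*r/\lambda_i\|<2C_i$. Since $\mathbb E\|T_i^*r/\lambda_i\|^2=C_i^2$, we have $\mathbb P(i\in U)\ge3/4$.

Define $Y=r+\sum_iT_i\theta_i(r)$. Projection onto a ball is the gradient of a convex function. So $r\mapsto Y$ is a bi-Lipschitz bijection, and almost everywhere its Jacobian is symmetric and dominates $I+\sum_{i\in U}\mathbf K_i/\lambda_i$. The set function $F(U)=\ln\det(I+\sum_{i\in U}\mathbf K_i/\lambda_i)$ is increasing, and submodular by (11). Hence
$$\mathbb EF(U)\ge\sum_i\mathbb P(i\in U)\big[F(\{1,\dots,i\})-F(\{1,\dots,i-1\})\big]\ge\tfrac34\Delta.$$
The differential entropy of $Y$ therefore satisfies
$$\mathrm h(Y)\ge\tfrac t2\ln(2\pi e)-\tfrac12\Delta+\tfrac34\Delta.$$

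Recall Gibbs' inequality, $\ln\int e^{-q}\ge\mathrm h(Y)-\mathbb Eq(Y)$. The vector $Y$ lies within distance $|r|$ of $2\mathcal A(\mathbf x)$, and $\mathbb E|r|^2=t-d$. So the benchmark of the dilated class satisfies
$$\omega_t(2\mathcal A)\ge\tfrac14\Delta+\tfrac12d\ge\tfrac12\Gamma_t^\star.$$
Finally, $\operatorname{dist}(y,c\mathcal A(\mathbf x))$ is jointly convex in $y$ and $c\ge0$. By Prékopa's theorem, $c\mapsto\omega_t(c\mathcal A)$ is concave. It vanishes at zero, so $\omega_t(2\mathcal A)\le2\omega_t$. ∎

**Proof of Theorem 3.1(c).** The error vector is $(I-P)\xi-Pf_\star(\mathbf x)$, and $0\preceq P\preceq I$. The first term has norm at most $\bar S_t$. By (13) with $y=f_\star(\mathbf x)$, the second has squared norm at most $2\Gamma_t^\star$. Ville's inequality gives $\bar S_t^2\le2\Gamma_t^\star+2\ln(1/\delta)$ for all $t$, with probability at least $1-\delta$. The triangle inequality concludes. ∎

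**Proof of Corollary 3.1.** For $j\ge1$, apply Theorem 3.1 to the class $\sqrt{j/\lambda}\,\mathcal A$, with supermartingale $M^j$ and minimum $\Gamma^j$. On this class, (13) gives
$$\langle\xi,f(\mathbf x)\rangle-\tfrac12|f(\mathbf x)|^2\le\ln M_t^j+2\Gamma_t^j.$$
The class also satisfies $Q_{\lambda/16,t}(y)\le|y-f(\mathbf x)|^2+j/16$. So part (b) gives $\Gamma_t^j\le4\gamma_t(\lambda/16)+j/8$. Split the supremum in (1) according to $j-1\le\lambda\|f\|^2\le j$. Then
$$e^{S_\tau(\lambda)^2/2-8\gamma_\tau(\lambda/16)}\le\sum_{j\ge1}e^{1/2-j/4}M_\tau^j.$$
The coefficients sum to less than $6$. ∎

## Appendix D. Application to online prediction and bandits

**Proof of Theorem 4.1(a).** For a history $h$ with $t$ inputs and real labels, put $R(h)=-Q_{\lambda,t}(y)-4\pi\gamma_t(\lambda/\kappa^2)$. Consider a finite binary tree, not necessarily complete, whose internal nodes carry pairs $(x,\mu)$. Follow it with uniform signs, appending $(x,\mu+2\varepsilon)$ to the history at each step, until a leaf is reached after $k$ steps. Define
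$$V(h)=\sup_{\text{trees}}\mathbb E\big[4k+R(\text{final history})\big]\ \ge R(h).$$

We first show $V(\emptyset)\le0$. Since $4-(\mu+2\varepsilon-f)^2=4\varepsilon(f-\mu)-(f-\mu)^2$ and $\mathbb E\sum_{s\le k}\varepsilon_s\mu_s=0$, it suffices to prove
$$\mathbb E\Big[\sum_{s\le k}\big(4\varepsilon_sf(x_s)-(f(x_s)-\mu_s)^2\big)-\lambda\|f\|^2\Big]\le4\pi\,\mathbb E\gamma_k(\lambda/\kappa^2)$$
for any $f$ depending on the leaf. Take $\varepsilon_s=\operatorname{sign}\Delta W_s$, so that $\mathbb E[\Delta W_s\mid\varepsilon]=\sqrt{2/\pi}\,\varepsilon_s$. Apply Lemma A.2 in the span of the values of $f$, with $\theta=f/\sqrt{2\pi}$ and $u_r=\mu_{\lceil r\rceil}/\sqrt{2\pi}$. Set the features and the control to zero after time $k$. Multiplying by $4\pi$ gives the claim.

Now suppose $V(h)<\infty$ and the input $x$ is revealed. The function $v(y)=V(h,x,y)+y^2$ is convex, being a supremum of averages of convex functions. Joining two trees under a common root gives
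$$V(h)\ge\tfrac12\big[v(\mu+2)+v(\mu-2)\big]-\mu^2\quad\text{for all }\mu.$$
In particular, $v$ is finite.

Let $\ell$ be the affine function that agrees with $v$ at $\pm1$. Then $v\le\ell$ on $[-1,1]$ and $v\ge\ell$ elsewhere. So $V(h)\ge\ell(\mu)-\mu^2$ for $|\mu|\le1$. Predict the maximizer $\hat y$ of this expression over $[-1,1]$. For $|y|\le1$, first-order optimality gives
$$(y-\hat y)^2+V(h,x,y)\le\ell(\hat y)-\hat y^2+(\ell'-2\hat y)(y-\hat y)\le V(h).$$
Summing over time yields $\sum_t(y_t-\hat y_t)^2+R(h_T)\le0$. ∎

**Proof of Theorem 4.1(b).** With uniform sign labels, every forecaster has expected loss at least $n$. By (1), the penalized comparator has loss $n-S_n(1)^2$. Apply Theorem 2.1(b). ∎

**Proof of Theorem 4.1(c).** Let $p=(P_t)_{tt}\in(0,1]$, $m=\hat y_t/p$ and $q_t=y_{\le t}^\top P_ty_{\le t}$. The Schur complement formula and $\boldsymbol\lambda_t\ge\boldsymbol\lambda_{t-1}$ give $q_t\ge q_{t-1}+p(y_t-m)^2$. By (12),
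$$(y_t-pm)^2-p(y_t-m)^2\le(1-p)y_t^2\le\ln(1/p)\le2(\Gamma_t^\star-\Gamma_{t-1}^\star).$$
So the total loss is at most $q_T+2\Gamma_T^\star$. Inequality (13) concludes. ∎

**Proof of Theorem 4.2.** Take $f_\star=0$, Gaussian noise with $\sigma=\alpha/2$, and $\lambda=\sigma^2n/25$. Follow the tree with $\varepsilon_t=\operatorname{sign}(\xi_t-\mu_t)$. On the event that the path is $\varepsilon$, insert $f_\varepsilon$ in (1) and change the Gaussian mean to $f_\varepsilon(\mathbf x)$. Under the new mean, each sign is correct with probability at least $\mathbb P(g\le1)$. Summing over paths,
$$\mathbb Ee^{S_n^2/2\sigma^2}\ge\big(2\,\mathbb P(g\le1)\big)^ne^{-n/50}\ge e^{n/2}.$$
By (2), some branch has $\gamma_n(\lambda/\kappa^2)\ge n/2$.

On that branch, let $K=\{f(\mathbf x):\|f\|\le1\}$. The set $\{Q_{\lambda/\kappa^2,n}<1\}$ is contained in the sum of $(\kappa/\sqrt\lambda)K$ and the Euclidean unit ball. If $M$ balls of radius $\sqrt n\,\alpha/(40\kappa)$ cover $K$, then $M$ balls of radius $5/4$ cover this sum. The volume formula gives $n/2\le\ln M+n\ln(5/4)$, so $\ln M\ge n/4$.

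For the last assertion, Mendelson and Vershynin (2003) prove that a class bounded by one has $L^2$ covering numbers at radius $r<1$ at most $(2/r)^{c\operatorname{fat}_{c'r}}$, for absolute constants $c,c'$. ∎

**Proof of Lemma 4.1.** Choose $h_t$ with $\|h_t\|_{\lambda,t-1}\le1$. Put $b_t=h_t(x_t)$, $\ell_t=\sqrt{1+b_t^2}$ and $c_t=b_t/\ell_t$, and define
$$\theta=\sum_{t\le T}c_tg_th_t,\qquad Y_s=\ell_sg_s+\sum_{t<s}c_tg_th_t(x_s).$$
The map $g\mapsto Y$ is triangular, so $\mathrm h(Y)=\frac T2\ln(2\pi e)+\sum_t\ln\ell_t$. Using $\theta$ as a competitor in $Q$, and then type 2,
$$\mathbb EQ_{\lambda/\nu^2,T}(Y)\le\sum_t\big[(\ell_t-c_tb_t)^2+c_t^2\|h_t\|_{\lambda,t-1}^2\big]\le T.$$
Gibbs' inequality gives $\gamma_T(\lambda/\nu^2)\ge\sum_t\ln\ell_t$. Let $b_t$ tend to $s_{t-1}(x_t)$. ∎

**Proof of Theorem 4.3.** On the event of Corollary 2.1, optimism bounds the regret of round $t$ by $4\beta_Ts_{t-1}(x_t)$. Each width satisfies $s^2\le1/\lambda$, so concavity gives
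$$s^2\le\frac{\ln(1+s^2)}{\lambda\ln(1+1/\lambda)}.$$
Apply the Cauchy–Schwarz inequality and Lemma 4.1. ∎
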